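# When is the plug-in rule minimax under capacity constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the plug-in treatment assignment rule is locally asymptotically minimax under capacity constraints. Sunada and Izumi (2025) conjectured that the mode of differentiability of the planner's utility is key. We show that full differentiability is neither necessary nor sufficient. For smooth utility, under an identification condition, the plug-in rule is minimax if and only if the attainable welfare gradients form a ball in the Fisher metric. With linear treatment effects and symmetric continuous covariates, it is minimax at every capacity exactly when the standardized covariates are spherically symmetric. With three treatments and at least two continuous covariates, it is never minimax. For many independent covariates we find the exact minimax constant and an explicit rule that attains it. The plug-in rule can need twice as many observations as this rule.

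## 1. Introduction

A planner with fewer vouchers than applicants typically estimates treatment effects, ranks the applicants, and treats from the top. Sunada and Izumi (2025) write this problem as one of optimal transport and study the average risk of the plug-in rule. They leave its minimax optimality open. Hirano and Porter (2009) proved minimax optimality for smooth utility at a single covariate value. On that basis, Sunada and Izumi conjecture that the mode of differentiability of utility is also key under capacity constraints.

We show that the deciding property is a rotational symmetry. Consider the assignments that are optimal at the true parameter. Their welfare gradients, measured in units of standard errors, form a convex set $K$. When utility is smooth and optimal assignments reveal the direction of the local parameter, **the plug-in rule is minimax if and only if $K$ is a ball** (Theorem 3.2). In Hirano and Porter's problem $K$ is a segment, which is always a ball. In higher dimensions the condition is very restrictive.

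For treatment effects that are linear in covariates, the theorem gives the following.

- With a scalar treatment and elliptical covariates, the plug-in rule is minimax at every capacity, provided the design matches the covariate distribution.
- With a binary treatment, it is never minimax if the covariates are uniform on a box of dimension two or more, or mix discrete and continuous variables.
- With three treatments and at least two continuous covariates, it is never minimax, even with equal quotas and a balanced design.

Conversely, the plug-in rule can be minimax when utility has kinks (Proposition 3.7). Its inefficiency under smooth utility can also be large. With many binary covariates, a simple shrinkage rule achieves the same worst-case regret with half the sample (Theorem 4.1).

The hard direction is necessity. If the plug-in rule is minimax, it is Bayes against a least favorable prior, and analyticity forces that prior to be rotation invariant. The risk is then maximal on a whole sphere. A differential equation for the spherical harmonics of the risk shows that this happens only for balls. A separate argument handles priors that escape to infinity.

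### 1.1. Related literature

Minimax regret treatment choice was developed by Manski (2004), Stoye (2009) and Hirano and Porter (2009). Under capacity constraints, Bhattacharya and Dupas (2012) study inference for the plug-in rule, and Kitagawa and Tetenov (2018) obtain regret rates.

It has been known since Bahadur and Goodman (1952) that symmetry can make a natural rule optimal. Our sufficiency proof is a standard argument of that kind. For choosing one of finitely many arms, Misra and Dhariyal (1994) and Masten (2023) show that unequal variances can destroy minimaxity, and Joo (2025) characterizes the minimax rule through a least favorable prior. These papers do not treat a continuum of assignments.

The closest work is Yang and Yuan (2026), on linear optimization over a general convex set. They express Bayes regret as a Jensen gap of the support function, as we do. They show that the plug-in rule attains the sharp constant where that function is twice differentiable. At ties they show that it attains the minimax rate. We decide when it attains the minimax value at ties.

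Kido (2023) and Christensen, Moon and Schorfheide (2023) connect failures of plug-in rules to nondifferentiability under partial identification. Our identification condition is a version of the identification of a transport cost up to scale, studied by Peyré, Poon and Tron (2026).

### 1.2. Structure of the paper

Section 2 gives the model. Section 3 states the characterization and its consequences. Section 4 treats many covariates, and Section 5 concludes. The appendices contain the proofs.

### 1.3. Notation

We write $\xi$ for a standard normal vector, $\varphi$ for its density, and $\Phi$ for the standard normal distribution function. For a compact convex set $G$, let $f_G(h)=\max_{a\in G}h^\top a$ and $H_G=\operatorname{span}(G-G)$. For almost every $z$ the maximizer is unique and equals $\nabla f_G(z)$. We call $G$ a *ball* if it is a Euclidean ball within its affine hull. Points and segments are balls.

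## 2. Setting

### 2.1. The planner's preferences

Covariates $X$ and treatments $T$ take values in compact metric spaces $\mathcal X$ and $\mathcal T$. Giving $t$ to an individual with covariates $x$ yields utility $w(\theta,x,t)$, which is continuous in $(x,t)$. The unknown parameter $\theta$ lies in an open subset of $\mathbb R^k$.

**Example 2.1.** Let $\mathcal T\subset\mathbb R$, $\mathcal X\subset\mathbb R^d$, and
$$w(\theta,x,t)=w_1(\theta,x)+w_2(\theta,t)+t\,x^\top\beta .$$
Here $\beta$ is a subvector of $\theta$, and $w_1,w_2$ are smooth. The treatment may be binary or a dose. ■

**Example 2.2.** Let $\mathcal T=\{1,2,3\}$ and replace $t\,x^\top\beta$ by $x^\top\beta_t$, where $\beta=(\beta_1,\beta_2)$ and $\beta_3=0$. ■

**Example 2.3.** Let $\mathcal T=\{0,1\}$, $\lambda\in(0,1]$, and
$$w(\theta,x,t)=t\,\kappa(x^\top\theta),\qquad \kappa(s)=\lambda s+(1-\lambda)\max\{s,0\}.$$
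Up to constants, this is the robust utility of Sunada and Izumi (2025, Example 2.2), with a known control mean and a linear treated mean centered at the kink. ■

### 2.2. The planner's problem as optimal transport

The covariate distribution $F_X$ is known, and capacities fix a nondegenerate treatment distribution $F_T$. For a binary treatment, $p\in(0,1)$ is the treated share. An assignment belongs to the set $\mathcal M$ of couplings of $F_X$ and $F_T$, which is convex and weakly compact. Define
$$W(\theta,\mu)=\int w(\theta,x,t)\,d\mu,\qquad W^*(\theta)=\max_{\mu\in\mathcal M}W(\theta,\mu).$$
Fix $\theta_0$, and let $A_0$ be the set of maximizers at $\theta_0$.

Regret of order $n^{-1/2}$ arises only when $A_0$ is not a singleton. In the examples we therefore take $\beta=0$ or $\theta_0=0$, so that $A_0=\mathcal M$. This is also the case covered by Sunada and Izumi's optimality theorem. Their Assumption 3.6 forces $A_0=\mathcal M$, because mixing an optimal coupling with a suboptimal one gives arbitrarily small positive welfare gaps.

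### 2.3. The data generating process

The planner observes an i.i.d. sample $Z^n$ from $P_\theta$.

**Assumption 2.1.** The model is differentiable in quadratic mean at $\theta_0$, with nonsingular information $I_0$.

We use standardized local parameters, $\theta_{nh}=\theta_0+I_0^{-1/2}h/\sqrt n$.

**Assumption 2.2.** Whenever $\epsilon_j\downarrow0$ and $h_j\to h$,
$$\epsilon_j^{-1}\big[w(\theta_0+\epsilon_jI_0^{-1/2}h_j,\cdot)-w(\theta_0,\cdot)\big]\to\dot w_h\quad\text{uniformly on }\mathcal X\times\mathcal T.$$

We call $w$ *fully differentiable* if $\dot w_h=h^\top\dot w$ for a vector function $\dot w$.

## 3. Optimal decisions

### 3.1. Decision theoretic framework and rules

A rule $\mu_n$ maps data to $\mathcal M$. Its risk is $R(\mu_n,\theta)=\mathbb E_\theta[W^*(\theta)-W(\theta,\mu_n(Z^n))]$. Following Hirano and Porter (2009), we call a sequence of rules *minimax optimal* if it minimizes
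$$\sup_{J\subset\mathbb R^k\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in J}\sqrt n\,R(\mu_n,\theta_{nh})\tag{3.1}$$
among all sequences. The *plug-in rule* $\mu_n^P$ is any measurable maximizer of $W(\hat\theta_n,\cdot)$.

**Assumption 3.1.** The estimator $\hat\theta_n$ is best regular. For each $h$, the sequence $\sqrt n\|w(\hat\theta_n,\cdot)-w(\theta_0,\cdot)\|_\infty$ is uniformly integrable along $\theta_{nh}$.

In the limit experiment, the planner observes $\Delta=h+\xi$, chooses $\delta(\Delta)\in A_0$, and has loss
$$L(h,\mu)=f(h)-\int\dot w_h\,d\mu,\qquad f(h)=\max_{\mu\in A_0}\int\dot w_h\,d\mu .$$
Let $V$ be its minimax risk and $B(\pi)$ the Bayes risk of a prior $\pi$. Let $\delta^P(z)$ minimize $L(z,\cdot)$, and put $r(h)=\mathbb E\,L(h,\delta^P(h+\xi))$. The following reduction uses standard arguments.

**Proposition 3.1.** *Let Assumptions 2.1, 2.2 and 3.1 hold.*

*(i) The minimum of (3.1) is $V$. Moreover, $V=\sup_\pi B(\pi)$ over finitely supported priors.*

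*(ii) Suppose that for almost every $z$, all minimizers $\mu$ of $L(z,\cdot)$ have the same loss function $L(\cdot,\mu)$. Then $\sqrt nR(\mu_n^P,\theta_{nh})\to r(h)$. Hence the plug-in rule is minimax optimal if and only if $\sup r=V$.*

*Proof.* See Appendix B. □

### 3.2. An optimality result for the plug-in rule

Let $w$ be fully differentiable, and define
$$K=\Big\{\int\dot w\,d\mu:\mu\in A_0\Big\}.$$
Then $f=f_K$, the condition in Proposition 3.1(ii) holds, and
$$r(h)=f(h)-h^\top\mathbb E\,\nabla f(h+\xi).$$
Define $r_G$ in the same way for any compact convex $G$.

Call $G$ *identifying* if the following holds for all $z$ in some set of positive Lebesgue measure: whenever $\nabla f_G(z)$ also maximizes $z'^\top a$ over $G$, we have $z'-\tau z\perp H_G$ for some scalar $\tau$. In words, the optimal assignment reveals the relevant part of the parameter up to scale. Points and segments are identifying.

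**Assumption 3.2.** (i) $K$ is identifying. (ii) For every sequence $y_j$ in $\mathbb R^k$, there are a subsequence, a point $y$, and an identifying compact convex set $G\subset K$ such that
$$f(y_j+z)-f(y_j)\to f_G(y+z)-f_G(y)\quad\text{for all }z.\tag{3.2}$$

Part (ii) says that the subproblems arising far from the origin are also identifying. By convexity, (3.2) is equivalent to almost everywhere convergence of the gradients.

Part (ii) follows from part (i) if every nonzero $z\in H_K$ has a unique maximizer in $K$. Indeed, take $G=K$ if the projections of $y_j$ on $H_K$ have a bounded subsequence, and take $G$ to be a point otherwise.

For $q\ge1$, $\xi\sim N(0,I_q)$ and a unit vector $e$, set
$$\psi_q(s)=s\Big(1-\mathbb E\,\frac{e^\top(se+\xi)}{|se+\xi|}\Big),\qquad \gamma_q=\max_{s>0}\psi_q(s).$$

**Theorem 3.2.** *Let $w$ be fully differentiable, and let Assumptions 2.1, 2.2, 3.1 and 3.2 hold. The plug-in rule is minimax optimal if and only if $K$ is a ball. If $K$ is a ball of dimension $q\ge1$ and radius $\rho$, then $V=\rho\gamma_q$.*

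*Proof.* See Appendix A. □

Since $\gamma_1=2\max_s s\Phi(-s)$, a segment of length $\sigma$ gives the familiar value $0.17\sigma$. An identification condition cannot be avoided. When one of three exchangeable cells is to be treated, $K$ is a triangle, and the plug-in rule is minimax by permutation symmetry.

**Remark 3.3.** The proof of Proposition 3.1(ii) uses only the weak limit and the uniform integrability of the estimated utility. Whenever the posterior mean utility shares these properties, Theorem 3.2 also applies to the Bayesian rule of Sunada and Izumi.

If Examples 2.1 and 2.2 are estimated by Gaussian linear regression with fixed design and known variance, the limit experiment is the actual experiment. The results then concern exact global minimax regret in finite samples.

### 3.3. The role of differentiability

We maintain Assumptions 2.1, 2.2 and 3.1.

#### 3.3.1. When $w$ is fully differentiable

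Let $\Sigma$ be the block of $I_0^{-1}$ corresponding to $\beta$. Call $X$ *continuous* if it has a density that is positive exactly on a bounded open convex set $\Omega$. Call $X=(X_1,X_2)$ *mixed* if $X_1$ is nondegenerate and finitely supported, and $X_2$ given $X_1$ is continuous on a common $\Omega$.

**Corollary 3.4.** *Consider Example 2.1 at $\beta=0$.*

*(i) Let $X$ be continuous. The plug-in rule is minimax optimal if and only if, for some $a$ and $\rho$,*
$$\max_{\mu\in\mathcal M}\mathbb E_\mu[T\,b^\top X]=a^\top b+\rho\sqrt{b^\top\Sigma^{-1}b}\quad\text{for all }b.\tag{3.3}$$

*(ii) Let $X$ be continuous and symmetric about its mean. The plug-in rule is minimax optimal for every $F_T$ if and only if $\Sigma^{1/2}(X-\mathbb EX)$ is spherically symmetric.*

*(iii) Let the treatment be binary. If $X$ is mixed, or uniform on a box with $d\ge2$, the plug-in rule is not minimax optimal for any $p$ or $\Sigma$.*

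**Corollary 3.5.** *Consider Example 2.2 at $\beta=0$, with continuous $X$, $d\ge2$, and three positive quotas. The plug-in rule is not minimax optimal, whatever $F_X$, $\Sigma$ and the quotas are.*

*Proof of both corollaries.* See Appendix C. □

In a homoskedastic linear regression on a randomized sample from the target population, $\Sigma$ is proportional to $\operatorname{Cov}(X)^{-1}$. The condition in Corollary 3.4(ii) then says that $X$ is elliptical.

**Remark 3.6.** At a single capacity, (3.3) does not reduce to ellipticity. Let $X$ be uniform on a convex body, with $\Sigma=I$ and $p=1/2$. Then (3.3) says that every hyperplane halving the body is perpendicular to the line joining the centroids of the two halves. That is, the body floats in equilibrium in every position at density $1/2$. Ulam asked whether only balls do so, and Ryabogin (2022) found other such bodies in every dimension $d\ge3$.

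#### 3.3.2. When $w$ is directionally differentiable

A kink can destroy minimax optimality, but it need not.

**Proposition 3.7.** *Consider Example 2.3 with $\theta_0=0$, $I_0=I_k$, $k\ge2$ and any $p$.*

*(i) If $X$ is uniform on the unit sphere, the plug-in rule is minimax optimal for every $\lambda\in(0,1]$.*

*(ii) If $X$ is uniform on the unit ball, it is minimax optimal if and only if $\lambda=1$.*

*Proof.* See Appendix C. □

## 4. A minimax rule with many covariates

We now measure the loss from using the plug-in rule. Take Example 2.1 with a binary treatment and $\Sigma=\sigma^2I_d$. Let the covariates be independent, with mean zero, variance one, and a common bound $M$. We work in the limit experiment, where the vector $z$ of $t$-statistics for $\beta$ is $N(h,I_d)$.

Let $S=\{i:|z_i|>d^{1/3}\}$ and let $N$ be its complement. If $|S|>\sqrt d$, set $\tilde z=z$. Otherwise keep the large coefficients and apply James–Stein shrinkage to the rest:
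$$\tilde z_S=z_S,\qquad \tilde z_N=\big(1-d/|z_N|^2\big)_+\,z_N .$$
The *shrinkage rule* treats the share $p$ with the highest values of $\tilde z^\top x$.

**Theorem 4.1.** *Fix $p$ and $M$, and let $d\to\infty$. Both $V$ and the maximum risk of the shrinkage rule equal*
$$\big(\gamma\,\varphi(\Phi^{-1}(p))+o(1)\big)\sigma\sqrt d,\qquad \gamma=\max_{s\ge0}\Big(s-\frac{s^2}{\sqrt{1+s^2}}\Big)=\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}.$$
*If the covariates are uniform on $\{-1,1\}$ and $p=1/2$, the maximum risk of the plug-in rule is exactly $\sigma\sqrt d\,\max_s s\Phi(-s)$.*

*Proof.* See Appendix D. □

In the last case the two constants are $0.1198$ and $0.1700$. Their squared ratio is about $2.01$, so the plug-in rule needs twice the sample for the same guarantee.

## 5. Conclusion

Smooth utility does not make the plug-in rule minimax under capacity constraints, and a kink does not always prevent it. For smooth, identifying problems, the rule is minimax exactly when the welfare gradients form a ball.

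Three questions remain open. We do not classify problems with purely discrete covariates. We do not cover four or more treatments with separate slopes, where Assumption 3.2(ii) can fail. Finally, we have no closed form for the minimax rule in fixed dimension when $K$ is not a ball.

## Appendix A. Proof of Theorem 3.2

### A.1. Preliminaries

For a nonzero measure $\nu$ with $\int e^{-|h|}d\nu<\infty$, define
$$p_\nu(z)=\int\varphi(z-h)\,d\nu(h),\qquad m_\nu(z)=\frac1{p_\nu(z)}\int h\,\varphi(z-h)\,d\nu(h).$$
For convex $g$, let $D_g(h,z)=g(h)-g(z)-\nabla g(z)^\top(h-z)\ge0$. By homogeneity, $D_f(h,z)=f(h)-h^\top\nabla f(z)$. Thus $r(h)=\mathbb E D_f(h,h+\xi)$, which is bounded and continuous because $f$ is Lipschitz.

A prior $\pi$ with a finite first moment has
$$B(\pi)=\mathbb Ef(h)-\mathbb Ef(m_\pi(\Delta))\le V.$$
It follows that
$$V-B(\pi)=\int(V-r)\,d\pi+\int D_f(m_\pi(z),z)\,p_\pi(z)\,dz.\tag{A.1}$$

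Since $0<\psi_q(s)\le\min\{2s,2q/s\}$, the function $\psi_q$ has a maximizer $s_q>0$.

**Lemma A.1.** *Let $G\subset K$ be a ball of dimension $q\ge1$ and radius $\rho$. Let $\pi_G$ be uniform on the sphere of radius $s_q$ in $H_G$. Then $\sup r_G=\rho\gamma_q\le B(\pi_G)$.*

*Proof.* Let $\Pi$ be the projection on $H_G$. Direct calculation gives $r_G(h)=\rho\,\psi_q(|\Pi h|)$, which proves the equality.

Under $\pi_G$, the posterior mean $m$ is a nonnegative multiple of $\Pi\Delta$. Its direction is uniform and independent of its length, and
$$\mathbb E|m|=\mathbb E\big[h^\top\Pi\Delta/|\Pi\Delta|\big]=s_q-\gamma_q.$$
Hence $B(\pi_G)=\gamma_q\bar f$, where $\bar f$ is the average of $f$ on the unit sphere of $H_G$. Since $f\ge f_G$, we have $\bar f\ge\rho$. □

Call $(G,\nu)$ a *critical pair* if

- (a) $r_G\le V$ everywhere, with equality on the support of $\nu$; and
- (b) for almost every $z$, the point $\nabla f_G(z)$ maximizes $m_\nu(z)^\top a$ over $G$.

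The next lemma passes to a generalized prior, in the spirit of Sacks (1963), after recentering.

**Lemma A.2.** *If $\sup r=V$, there is a critical pair with $G\subset K$ identifying.*

*Proof.* Choose finite priors $\pi_j$ with $V-B(\pi_j)\le1/j$. By (A.1), the nonnegative measure
$$\eta_j=(V-r)\pi_j+D_f(m_{\pi_j}(z),z)\,p_{\pi_j}(z)\,dz$$
has mass at most $1/j$. Let $\mathbb B(y)$ be the closed unit ball about $y$, and put $C=2\int e^{-|y|}dy/\operatorname{vol}\mathbb B(0)$. There is a point $y_j$ with
$$0<\int e^{-|h-y_j|}\,d(\pi_j+j\eta_j)(h)\le C\,\pi_j(\mathbb B(y_j)),\tag{A.2}$$
because the second inequality holds after integrating both sides over $y_j$.

Take a subsequence, $y$ and $G$ as in (3.2), and put
$$g_j(z)=f(y_j-y+z)-f(y_j)+f_G(y).$$
These functions are convex and uniformly Lipschitz. They converge locally uniformly to $f_G$, and their gradients converge almost everywhere. By dominated convergence,
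$$r_j(h):=r(y_j-y+h)=\int D_{g_j}(h,z)\varphi(z-h)\,dz\to r_G(h)$$
locally uniformly. In particular, $r_G\le V$.

Translate $\pi_j$ by $y-y_j$ and divide by $\pi_j(\mathbb B(y_j))$ to obtain $\nu_j$. Then $\nu_j(\mathbb B(y))=1$ and $\int e^{-|h-y|}d\nu_j\le C$. A subsequence converges vaguely to a nonzero measure $\nu$ that obeys the same bound. The Gaussian density decays faster than $e^{-|h|}$, so $p_{\nu_j}\to p_\nu>0$ and $m_{\nu_j}\to m_\nu$ pointwise.

Finally, (A.2) gives
$$\int e^{-|h-y|}(V-r_j)\,d\nu_j+\int e^{-|z-y|}D_{g_j}(m_{\nu_j}(z),z)\,p_{\nu_j}(z)\,dz\le C/j.$$
Both integrands are nonnegative. Vague convergence in the first term gives (a). Fatou's lemma in the second gives $D_{f_G}(m_\nu(z),z)=0$ almost everywhere, which is (b). □

**Lemma A.3.** *If $G$ is identifying and (b) holds, then $\nu$ is invariant under all rotations of $H_G$.*

*Proof.* The function $\Lambda(z)=\int e^{h^\top z-|h|^2/2}d\nu(h)$ is real analytic, and $m_\nu=\nabla\Lambda/\Lambda$. By (b) and identification, for any $u,v\in H_G$ the function
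$$(u^\top z)\,\partial_v\Lambda(z)-(v^\top z)\,\partial_u\Lambda(z)$$
vanishes on a set of positive measure. By analyticity it vanishes everywhere. These differential operators generate the rotations of $H_G$, so $\Lambda$ is invariant. Uniqueness of Laplace transforms shows that $\nu$ is invariant. □

**Lemma A.4.** *Let $\dim G=q\ge2$. If $r_G$ attains its maximum at every point of a sphere $\{h\in H_G:|h|=s_0\}$ with $s_0>0$, then $G$ is a ball.*

*Proof.* Translating $G$ leaves $r_G$ unchanged, so assume $G\subset H_G=\mathbb R^q$. Put $U(h)=\mathbb Ef_G(h+\xi)$. For unit vectors $\omega$,
$$r_G(s\omega)=s\,[f_G(\omega)-\partial_sU(s\omega)].\tag{A.3}$$
Let $Y$ be a spherical harmonic of degree $\ell\ge2$, and define
$$\alpha=\int f_G(\omega)Y(\omega)\,d\omega,\qquad u(s)=\int U(s\omega)Y(\omega)\,d\omega,\qquad v=u'.$$
It suffices to show that $\alpha=0$ for every such $Y$. Then $f_G$ is affine on the unit sphere, so $G$ is a ball.

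On the sphere of radius $s_0$, the risk is constant and its radial derivative is zero. The risk is also bounded. Integrating (A.3) against $Y$ therefore gives
$$v(s_0)=\alpha,\qquad v'(s_0)=0,\qquad \lim_{s\to\infty}v(s)=\alpha.\tag{A.4}$$

By homogeneity, $\mathbb Ef_G(h+\sqrt t\,\xi)=\sqrt t\,U(h/\sqrt t)$. The heat equation at $t=1$ then reads $\operatorname{tr}D^2U+h^\top\nabla U=U$. With $\Gamma=\ell(\ell+q-2)$, it follows that
$$v'+\Big(s+\frac{q-1}s\Big)v=\Big(1+\frac\Gamma{s^2}\Big)u.\tag{A.5}$$

Suppose $\alpha\neq0$. Then $u$ is a nonzero analytic function. It satisfies $u(0)=u'(0)=0$, because $Y$ is orthogonal to affine functions. Replacing $Y$ by $-Y$ if necessary, we may assume that $u$, $v$ and $v'$ are positive for small $s>0$. At a first zero of $v$ we would have $u>0$, and hence $v'>0$ by (A.5), which is impossible. So $v>0$ on $(0,\infty)$.

Divide (A.5) by $1+\Gamma/s^2$ and differentiate. This gives
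$$\frac{s^2}{s^2+\Gamma}\,v''+A(s)\,v'=(\Gamma-q+1)\,\frac{\Gamma-s^2}{(s^2+\Gamma)^2}\,v,$$
where $A$ is continuous and $\Gamma-q+1=(\ell-1)(\ell+q-1)>0$. For a positive integrating factor $J$, the derivative $(Jv')'$ therefore has the sign of $\Gamma-s^2$.

Thus $Jv'$ is positive on $(0,\sqrt\Gamma\,]$ and strictly decreasing afterwards. Since $v'(s_0)=0$, we get $v'<0$ on $(s_0,\infty)$. Hence $v(s_0)>\lim_{s\to\infty}v(s)$, contradicting (A.4). □

### A.2. Proof

If $K$ is a point, then $r=V=0$. Otherwise $K$ contains a segment, and Lemma A.1 gives $V>0$.

*Sufficiency.* If $K$ is a ball, Lemma A.1 with $G=K$ gives $\sup r=\rho\gamma_q\le V\le\sup r$.

*Necessity.* Suppose $\sup r=V$. We first show that in any critical pair $(G,\nu)$ with $G$ identifying, $G$ is a ball of positive dimension. The function $r_G$ depends only on the projection of $h$ on $H_G$, and vanishes when that projection is zero. Since $V>0$, every support point of $\nu$ has a nonzero projection. If $\dim G=1$, then $G$ is a ball. If $\dim G\ge2$, Lemma A.3 shows that $r_G$ is maximal on a whole sphere, and Lemma A.4 applies.

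Now take the pair from Lemma A.2. Its set $G$ is a ball with $\sup r_G=V$. Lemma A.1 gives $B(\pi_G)\ge V$, so both nonnegative terms on the right of (A.1) vanish at $\pi=\pi_G$. Thus $(K,\pi_G)$ is itself a critical pair. Since $K$ is identifying, it is a ball. □

## Appendix B. Proof of Proposition 3.1

Let $S_0(\mu)=W^*(\theta_0)-W(\theta_0,\mu)$. Suppose that continuous functions $v_n$ converge uniformly to $v$, and that $\mu_n$ maximizes $\int v_nd\mu-\sqrt nS_0(\mu)$. Then
$$0\le\sqrt nS_0(\mu_n)\le\int v_n\,d\mu_n-\max_{\mu\in A_0}\int v_n\,d\mu .\tag{B.1}$$
The right side is bounded, so every limit point of $\mu_n$ lies in $A_0$. The right side must then tend to zero. Hence $\sqrt nS_0(\mu_n)\to0$, the limit points maximize $\int v\,d\mu$ over $A_0$, and the optimal values converge. In particular, uniformly in $\mu$,
$$\sqrt n\,[W^*(\theta_{nh})-W(\theta_{nh},\mu)]=f(h)-\int\dot w_h\,d\mu+\sqrt nS_0(\mu)+o(1).\tag{B.2}$$

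(i) Fix a finite prior $\pi$. By (B.1) and (B.2), the minimal scaled posterior loss converges to its counterpart in the limit experiment, uniformly in the posterior weights. Those weights converge in law by local asymptotic normality. So the scaled Bayes risks converge to $B(\pi)$, and (3.1) is at least $\sup_\pi B(\pi)$.

The measurable maps $\mathbb R^k\to A_0$ form a convex weak\* compact subset of the dual of $L^1(\mathbb R^k;C(\mathcal X\times\mathcal T))$. The risk at each $h$ is continuous and affine on this set. The minimax theorem gives a rule $\delta^*$ with maximum risk $V=\sup_\pi B(\pi)$.

Mollification gives continuous maps $\delta_j$ into $A_0$ that converge to $\delta^*$ almost everywhere. Put $\hat h_n=\sqrt nI_0^{1/2}(\hat\theta_n-\theta_0)$. If $j_n\to\infty$ slowly enough, then $(\delta_{j_n}(\hat h_n),\hat h_n)$ converges in law to $(\delta^*(\xi),\xi)$ under $\theta_0$. By Le Cam's third lemma and (B.2), the rules $\delta_{j_n}(\hat h_n)$ attain $V$.

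(ii) By the delta method, $v_n=\sqrt n[w(\hat\theta_n,\cdot)-w(\theta_0,\cdot)]$ converges in law to $\dot w_{h+\xi}$ along $\theta_{nh}$. Apply (B.1) and (B.2) to an almost sure representation. The scaled plug-in regret then converges in law to $L(h,\delta^P(h+\xi))$. It is bounded by $2\sqrt n\|w(\hat\theta_n,\cdot)-w(\theta_{nh},\cdot)\|_\infty$, so Assumption 3.1 gives convergence of the means. □

## Appendix C. Proofs for Section 3.3

Let $K_0=\{\mathbb E_\mu[XT]:\mu\in\mathcal M\}$ in Example 2.1, and $K_0=\{(\mathbb E_\mu[X1\{T=t\}])_{t=1,2}:\mu\in\mathcal M\}$ in Example 2.2. Write $f_0=f_{K_0}$. The set $K$ is isometric to $\Sigma^{1/2}K_0$. Assumption 3.2 is preserved by injective affine maps, so we verify it for $K_0$.

### C.1. Proof of Corollary 3.4

(i) For $b\ne0$, the unique optimal coupling makes $T$ a nondecreasing function of $b^\top X$. In particular, $K_0$ has full dimension. Choose $t_0$ with $0<P(T>t_0)<1$. Then $\{T>t_0\}$ is a halfspace with normal $b$ whose boundary cuts $\Omega$. It determines $b$ up to scale, so $K_0$ is identifying. Uniqueness gives Assumption 3.2(ii). Finally, (3.3) states that $\Sigma^{1/2}K_0$ is a ball.

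(ii) Center $X$, which only translates $K_0$. Then $f_0$ is even, so $a=0$ in (3.3). Taking two-point distributions $F_T$, condition (3.3) says that all upper tail means of $b^\top X$ depend only on $b^\top\Sigma^{-1}b$. Tail means determine a distribution, so $\Sigma^{1/2}X$ is spherically symmetric. Conversely, spherical symmetry implies (3.3) for every $F_T$.

(iii) For a binary treatment,
$$f_0(b)=\min_c\{pc+\mathbb E(b^\top X-c)_+\}.$$
If $X$ is uniform on $[-1,1]^d$, this gives $f_0(1,v)=p(1-p)+|v|^2/12$ for small $v\in\mathbb R^{d-1}$. That is not an affine function plus the square root of a quadratic, so (3.3) fails for every $\Sigma$. Other boxes are affine images of this one.

Now let $X$ be mixed, and write $b=(b_1,b_2)$.

*Identification.* For $b$ near a point $(0,b_2)$ with $b_2\ne0$, the cutoff hyperplane cuts every slice $\{x_1\}\times\Omega$. Suppose the same assignment is optimal for $b'$, with cutoff $c'$. Then $b'^\top x-c'=\tau(b^\top x-c)$ on each slice. The factor $\tau$ is common to all slices, because $b_2'=\tau b_2$. Hence $b'-\tau b\perp H_{K_0}$.

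*Condition (3.2).* If $a\in K_0$ is optimal for $b$, with cutoff $c$, then
$$0\le f_0(b+z)-(b+z)^\top a\le\mathbb E\big[|z^\top X|\,1\{|b^\top X-c|\le|z^\top X|\}\big].\tag{C.1}$$
Take a sequence $b^j$ with cutoffs $c^j$, passing to subsequences as needed. If $|b_2^j|\to\infty$, the right side of (C.1) tends to zero, and (3.2) holds with $G$ a point.

Otherwise $b_2^j$ converges, and $(b_1^j)^\top x_1-c^j$ converges in $[-\infty,\infty]$ for each $x_1$. Let $G$ correspond to the feasible assignments that treat everyone in the slices with limit $+\infty$ and no one in those with limit $-\infty$. For fixed $z$ and large $j$, we have $f_0(b^j+z)=f_G(b^j+z)$. The projections of $b^j$ on $H_G$ converge, which gives (3.2). The set $G$ is a point or an affine image of the set $K_0$ for the remaining slices. It is therefore identifying.

*$K_0$ is not an ellipsoid.* Take $b=(b_1,0)$ such that $b_1^\top x_1$ is distinct across slices. If the quota splits a slice, the maximizer in $K_0$ is not unique. If it does not, one maximizer serves a whole neighborhood of $b$. An ellipsoid of dimension at least two allows neither. □

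### C.2. Proof of Corollary 3.5

Let the quotas be $p_1,p_2,p_3$. By duality,
$$f_0(b)=\min_c\Big\{\sum_tp_tc_t+\mathbb E\max_t(b_t^\top X-c_t)\Big\}.\tag{C.2}$$
At optimal prices, optimal assignments give each $x$ a maximizing treatment. Put $\ell_{st}(x)=(b_s-b_t)^\top x-(c_s-c_t)$. Each $\ell_{st}$ vanishes somewhere in $\Omega$, because all quotas are positive.

Consider a sequence of slopes along which
$$\frac{|b_1-b_2|}{|b_1-b_3|}\to0,\qquad\frac{b_1-b_3}{|b_1-b_3|}\to u,\qquad\frac{b_1-b_2}{|b_1-b_2|}\to v.\tag{C.3}$$
The functions $\ell_{st}/|b_s-b_t|$ have convergent subsequences. Since $\ell_{13}-\ell_{23}=\ell_{12}$, the limits for the pairs $13$ and $23$ agree. The quotas then determine all the limits. The third cell tends to the halfspace $P=\{u^\top x<c\}$ of mass $p_3$. The hyperplane $\{\ell_{12}=0\}$ tends to the one with normal $v$ that splits $\Omega\setminus P$ into masses $p_1$ and $p_2$.

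*Identification.* Fix $u$ and $x_0\in\Omega\cap\partial P$. As $v$ rotates from $u$ to $-u$, the mass of $\{v^\top(x-x_0)>0\}\setminus P$ moves continuously from $p_1+p_2$ to $0$. Choose $v$ at which it equals $p_1$. This $v$ is not parallel to $u$.

By the preceding convergence, there is an open set of $b$ for which $b_1-b_2$ and $b_1-b_3$ are independent and the three cells meet inside $\Omega$. Each pair of cells then shares a boundary of dimension $d-1$. If the same assignment is optimal for $b'$, it follows that $b_s'-b_t'=\tau_{st}(b_s-b_t)$ for each pair. Independence forces the three factors to be equal.

*Condition (3.2).* Let $|b^j|\to\infty$, passing to subsequences as needed. If all pairwise differences diverge, insert the prices for $b^j$ into (C.2) at $b^j+z$. The preferred treatment changes only on slabs of vanishing width. As in (C.1), condition (3.2) holds with $G$ a point.

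Otherwise, after relabeling, $b_1^j-b_2^j$ converges. For almost every $z$, the sequence $b^j+z$ satisfies (C.3) with $u$ independent of $z$. The gradients therefore converge to those of the binary problem on $\Omega\setminus P$. That problem is identifying by the proof of Corollary 3.4(i).

*$K_0$ is not an ellipsoid.* It has full dimension, since the independent coupling is suboptimal for every $b\ne0$. All slopes $(b_1,b_2)=(\alpha u,\alpha'u)$ with $\alpha>\alpha'>0$ produce the same partition into three slabs. So one boundary point has nonparallel normals. □

### C.3. Proof of Proposition 3.7

For $z\ne0$, the plug-in assignment is unique and ranks individuals by $z^\top x$. Its risk $r$ is continuous and rotation invariant. Under a rotation invariant prior $\pi$, the posterior gain from treating $x$ is proportional to
$$g(x)=\int\kappa(h^\top x)\,e^{h^\top z-|h|^2/2}\,d\pi(h).$$

(i) Let $|x|=|x'|$ and $z^\top x>z^\top x'$, and let $O$ be the reflection exchanging $x$ and $x'$. Then
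$$g(x)-g(x')=\tfrac12\int[\kappa(h^\top x)-\kappa(h^\top x')]\,[e^{h^\top z}-e^{(Oh)^\top z}]\,e^{-|h|^2/2}\,d\pi\ge0,$$
because both brackets have the sign of $h^\top(x-x')$. So the plug-in rule is Bayes against the uniform prior on every sphere. Hence $V\ge\sup r$.

(ii) If $\lambda=1$, then $K$ is a ball and Theorem 3.2 applies. Let $\lambda<1$, and suppose $V=\sup r$, which is positive.

The regret at $h$ is at most $2|\xi|$ times the misassigned mass. So $r(h)\to0$ as $|h|\to\infty$. Finite priors with $B(\pi_j)\to V$ are therefore tight, and a subsequence converges to a prior $\pi$ supported on the compact set $\{r=V\}$, which excludes $0$.

Changing the plug-in rule on a bounded set of observations changes its risk by a bounded continuous function. The integral of this function under $\pi_j$ is at least $B(\pi_j)-V$, so its integral under $\pi$ is nonnegative. Thus the plug-in rule is Bayes against $\pi$. By equivariance it is also Bayes against the rotation average of $\pi$, which we now use.

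For almost every $z$, continuity forces $g$ to be constant on the disc in which the cutoff hyperplane meets the unit ball. Let $x_0$ be the center of that disc, and take a small nonzero $v\perp z$. Then
$$g(x_0+v)+g(x_0-v)-2g(x_0)=(1-\lambda)\int(|h^\top v|-|h^\top x_0|)_+\,e^{h^\top z-|h|^2/2}\,d\pi>0,$$
because $\pi$ charges every open cone. This is a contradiction. □

## Appendix D. Proof of Theorem 4.1

Set $\sigma=1$ and $c_p=\varphi(\Phi^{-1}(p))$. Constants $C$ depend only on $p$ and $M$. We have $f(h)=\Psi(h^\top X)$, where
$$\Psi(Y)=\min_c\{pc+\mathbb E(Y-c)_+\}.$$
The functional $\Psi$ is sublinear and $1$-Lipschitz in the Wasserstein distance $W_1$. It equals $c_p$ at a standard normal variable. Bessel's inequality gives $|a|\le1$ on $K$.

We use two classical inequalities for independent variables $Y_i$.

- If they are centered with total variance $s^2$, then $W_1(\sum Y_i,N(0,s^2))\le s^{-2}\sum\mathbb E|Y_i|^3$ (Goldstein, 2010).
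- Let $Q(Y;l)=\sup_cP(c\le Y\le c+l)$. For $0<l\le l'$, the Kolmogorov–Rogozin inequality states that $Q(\sum Y_i;l')\le C(l'/l)[\sum(1-Q(Y_i;l))]^{-1/2}$ (Petrov, 1995, Chapter 2).

Suppose $v$ and $v'$ vanish on the support of $y$. The first inequality and sublinearity give
$$|f(y+v)-f(y+v')|\le c_p\big||v|-|v'|\big|+C(\|v\|_\infty+\|v'\|_\infty).\tag{D.1}$$
They also give $|f(v)-c_p|v||\le C\|v\|_\infty$, so $\mathbb Ef(\xi)=(c_p+o(1))\sqrt d$.

*Lower bound.* The prior $N(0,s^2I)$ has Bayes risk $(s-s^2/\sqrt{1+s^2})\,\mathbb Ef(\xi)$. The case $s=1$ gives the lower bound of Yang and Yuan (2026, Proposition 2.1). The factor is largest when $s^4+s^2=1$, where it equals $\gamma$.

*Upper bound.* Write $z=h+\xi$, and let $a$ be the point of $K$ chosen by the shrinkage rule. Its loss $f(h)-h^\top a$ is at most $2|\tilde z-h|\le2(|\xi|+\sqrt d)$. We may therefore restrict attention to the event
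$$\|\xi\|_\infty\le\log d,\qquad\big||\xi|^2-d\big|\le d^{3/4},\qquad\Big|\sum_{|h_i|\le2d^{1/3}}h_i\xi_i\Big|\le d^{11/12},$$
whose probability tends to one uniformly in $h$. All remainders below are uniform in $h$ on this event.

Suppose $|S|>\sqrt d$. Boundedness and unit variance keep $Q(X_i;1)$ away from one. The second inequality, with $l=d^{1/3}$, gives $Q(z^\top X;2d^{13/24})\le Cd^{-1/24}$. By (C.1), Cauchy–Schwarz and Chebyshev's inequality, the loss is at most
$$|\xi|\,\big(Cd^{-1/24}+|\xi|^2d^{-13/12}\big)^{1/2}=o(\sqrt d).$$

Suppose instead that $|S|\le\sqrt d$. Then $|\xi_S|=o(\sqrt d)$ and $\|h_N\|_\infty\le2d^{1/3}$. Also $h_N^\top\xi_N=o(d)$, since it differs from the sum displayed above by at most $2d^{5/6}\log d$. Put $|h_N|=s\sqrt d$. Then
$$|z_N|^2=d(1+s^2)+o(d),\qquad h_N^\top z_N=ds^2+o(d).$$
Decompose $h_N=\alpha z_N+e$ with $e\perp z_N$. The last display gives
$$|\tilde z_N-\alpha z_N|=o(\sqrt d),\qquad|\tilde z_N|=\Big(\frac{s^2}{\sqrt{1+s^2}}+o(1)\Big)\sqrt d.$$
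Moreover, $|e|\le\min\{|h_N|,|\xi|\}$ and $\|e\|_\infty\le Cd^{1/3}$. By (D.1), the loss satisfies
$$f(h)-f(\tilde z)+(\tilde z-h)^\top a\le c_p\Big(s-\frac{s^2}{\sqrt{1+s^2}}\Big)\sqrt d-e^\top a+o(\sqrt d).$$

It remains to bound $-e^\top a$. Take $\epsilon=d^{-1/12}$. Since $a$ is a subgradient of $f$ at $\tilde z$ and $e\perp\tilde z_N$, (D.1) gives
$$-e^\top a\le\frac{f(\tilde z-\epsilon e)-f(\tilde z)}{\epsilon}\le c_p\min\Big\{|e|,\frac{\epsilon|e|^2}{2|\tilde z_N|}\Big\}+Cd^{5/12}.$$
If $|\tilde z_N|\ge\sqrt{\epsilon d}$, the second entry of the minimum is $o(\sqrt d)$. Otherwise $s=o(1)$, and the first entry is $o(\sqrt d)$. The loss is thus at most $(\gamma c_p+o(1))\sqrt d$.

*The plug-in rule.* With symmetric binary covariates and $p=1/2$, it treats $x$ exactly when $z^\top x>0$, for almost every $z$. Since $\xi^\top x\sim N(0,d)$,
$$r(h)=\mathbb E\big[|h^\top X|\,\Phi(-|h^\top X|/\sqrt d)\big]\le\sqrt d\,\max_s s\Phi(-s).$$
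Equality holds at a suitable multiple of the first coordinate vector. □
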